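# Hypergraph Multiway Cut with Bounded Hyperedge Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hypergraph Multiway Cut with $k$ terminals and hyperedges of size at most $\Delta$. Chekuri and Ene obtained a $\min\{2-2/k,H_\Delta\}$-approximation from the Lovász-extension relaxation. For each $\Delta\ge4$ this ratio tends to $2$ as $k$ grows. We round the same relaxation with ratio $2-2/(\Delta+21)$, independently of $k$. This is optimal up to an additive $O(1/\Delta^2)$: we show that the integrality gap is at least $2\Delta^2/(\Delta^2+\Delta+1)>2-2/\Delta$, and the same bound holds for hardness under the Unique Games Conjecture. A second rounding strictly improves the Chekuri–Ene ratio for every $k>\Delta\ge3$, and gives $9/5$ for $\Delta=3$. The results also apply to node-weighted multiway cut in graphs of maximum degree $\Delta$.

## 1 Introduction

This paper is about the following cut problem.

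**Hypergraph Multiway Cut (Hypergraph-MC).** The input is a hypergraph $(V,\mathcal E)$ with weights $w(e)\ge0$ and terminals $s_1,\dots,s_k\in V$. A solution gives each vertex a label in $\{1,\dots,k\}$, with label $i$ on $s_i$. A hyperedge is *cut* if it receives more than one label, and we want to minimize the total weight of the cut hyperedges. Throughout, all hyperedges have size at most $\Delta$.

**The Lovász-extension relaxation:** Chekuri and Ene [7] treat Hypergraph-MC as a submodular cost allocation problem. For this problem their convex program is the following, which is equivalent to a linear program of polynomial size.

$$
\boxed{\begin{aligned}
&\textbf{LE-Rel}\\
\min\ &\sum_e w(e)\,d(e),\qquad d(e)=1-\sum_{i=1}^k\min_{v\in e}x(v,i)\\
&\sum_i x(v,i)=1\ \ \forall v,\qquad x(s_i,i)=1\ \ \forall i,\qquad x\ge0
\end{aligned}}
$$

A rounding that cuts each $e$ with probability at most $\alpha\,d(e)$ is a randomized $\alpha$-approximation, and it bounds the integrality gap by $\alpha$.

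One of the two main results of [7] is the ratio $\min\{2-2/k,H_\Delta\}$, where $H_\Delta$ is the harmonic number. Ene, Vondrák and Wu [10] showed that $2-2/k$ is optimal under the Unique Games Conjecture (UGC) when $\Delta$ is unrestricted. The standard gap example has hyperedges of size $k$, so it settles the range $k\le\Delta$. To our knowledge, the bound of [7] has remained the best one for $k>\Delta\ge3$.

### 1.1 Problems related to Hypergraph-MC

**Node-weighted Multiway Cut (Node-wt-MC):** Here the terminals of a graph must be separated by deleting non-terminal nodes of minimum weight. Garg, Vazirani and Yannakakis [12] gave a $(2-2/k)$-approximation. The reduction in [7, Appendix E] turns each non-terminal into a hyperedge whose size is its degree. Our algorithms therefore apply whenever the non-terminals have degree at most $\Delta$.

Conversely, take the incidence graph of a hypergraph and replace each non-terminal of $V$ by a path of infinite-weight nodes of degree at most $3$. This shows that the two bounded problems are equivalent for $\Delta\ge3$.

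**Multiway Cut in Graphs:** For $\Delta=2$, LE-Rel is the relaxation of Calinescu, Karloff and Rabani [5]. Their ratio $1.5-1/k$ has been improved several times [13, 4, 15], and recent work places the gap between $1.2325$ [6] and $1.2787$ [3].

**Edge-Colored Clustering:** This is the special case in which every hyperedge contains a terminal. Improving on Amburg, Veldt and Benson [1], Veldt [16] obtained the ratio $\min\{2-2/k,\,2-2/\Delta\}$ for it, in our notation. That analysis uses the fact that each hyperedge can stay uncut under only one label, which is known in advance.

### 1.2 Overview of Results and Techniques

**Theorem 1.1.** *For $k>\Delta\ge3$, LE-Rel can be rounded in randomized polynomial time with ratio*
$$
\min\left\{\Big(2-\frac2k\Big)\frac{1-0.3/\Delta}{1-0.3/k},\ \ 2-\frac{2}{\Delta+21}\right\}.
$$

- The first term is smaller than $2-2/k$ and smaller than $2-3/(5\Delta)<H_\Delta$. It thus improves on [7] for every $k>\Delta\ge3$. For unbounded $k$, the ratio drops from $11/6$ to $1.8$ at $\Delta=3$, and from $2$ to $1.85$ at $\Delta=4$.
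- The second term is within $42/\Delta^2$ of the lower bound in Section 5. So for unbounded $k$ the integrality gap is $2-2/\Delta+O(1/\Delta^2)$. Under the UGC, so is the best polynomial-time ratio.

Section 3 proves the first bound, which implies the second when $\Delta\le9$. Section 4 proves the second for $\Delta\ge10$.

**Rounding the relaxation:** We describe the difficulty informally, for large $k$. Consider a hyperedge consisting of $s_1$ and the midpoints of $\Delta-1$ simplex edges at $s_1$. It has $d(e)=1/2$, so it should stay uncut with probability about $1/\Delta$. If all labels use a common threshold, that threshold must then nearly always be at most $1/2$. But such a distribution cuts short hyperedges too often.

We use two correlated thresholds instead. A small random set of *early* labels goes first with a threshold $\tau\le1/2$, and then all labels use a larger threshold. For large $\Delta$, the hyperedge above usually meets an early label, and the first one it meets is label $1$ with probability $1/\Delta$. A short hyperedge rarely meets one.

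Several ingredients come from earlier work. Non-uniform thresholds were used for graphs in [4, 15], and label-dependent thresholds in [13]. Drawing a threshold from $(1/3,1/2]$ to limit the number of competing labels is an idea from [16].

**Other Related Work:** The other main result of [7] is a $(1.5-1/k)$-approximation for Hypergraph Multiway Partition. It was extended to symmetric submodular functions in [8] and improved for 3-uniform hypergraphs in [9]. We do not address that objective. A proof of the UGC was recently announced [14]; we keep it as a hypothesis in our hardness statement.

## 2 Threshold Rounding

Both algorithms call the following procedure from [5], with $\theta\in(0,1]$. It gives every unassigned terminal its own label.

> **Threshold($\theta$)**
> 1. pick a uniformly random permutation $\pi$ of the labels
> 2. for $j=1$ to $k-1$: give label $\pi(j)$ to each unassigned $v$ with $x(v,\pi(j))\ge\theta$
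> 3. give label $\pi(k)$ to all remaining vertices

In Sections 2–4 we fix a hyperedge $e$ and write $d=d(e)$ and $z_+=\max\{z,0\}$. Let
$$m_i=\min_{v\in e}x(v,i),\qquad M_i=\max_{v\in e}x(v,i),\qquad I_i=(m_i,M_i],\qquad M=\max_iM_i .$$
Our algorithms treat the labels symmetrically, so we may assume $m_1\ge m_2\ge\cdots$. Put
$$r=\sum_{i\ge2}m_i=1-d-m_1,\qquad \beta=\tfrac12-m_1,\qquad \delta=\tfrac12-d,$$
so that $r=\beta+\delta$. The next lemma follows the grouping argument of [7].

**Lemma 2.1.**

(i) *We have $|I_i|\le d$ and $\sum_i|I_i|\le\Delta d$. In particular, $M\le m_1+d=1-r$, and $M_i\le m_2+d\le1-m_1$ for $i\ge2$.*

(ii) *For every set $S$ of labels and every $t\ge0$, $\ \sum_{i\in S}(M_i-t)_+\le\sum_{i\in S}m_i+\Delta(d-t)_+$.*

**Proof:** Assign each label $i$ to one vertex of $e$ that attains $M_i$. Every $v\in e$ satisfies $\sum_i(x(v,i)-m_i)=d$, so the intervals assigned to $v$ have total length at most $d$. This gives (i).

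For (ii), note that $(M_i-t)_+\le m_i+(|I_i|-t)_+$. The terms $(|I_i|-t)_+$ assigned to one vertex sum to at most $(d-t)_+$. $\Box$

Label $i$ *touches* $e$ at level $t$ if $M_i\ge t$, and it *covers* $e$ if $m_i\ge t$. Let $b(t)$ count the touching labels and $a(t)$ the covering labels. Then $c(t)=b(t)-a(t)$ counts the intervals $I_i$ containing $t$. Set $U(t)=a(t)/b(t)$, with $U(t)=1$ when $b(t)=0$.

**Lemma 2.2.** *If all of $e$ is unassigned, Threshold($t$) leaves $e$ uncut with probability at least $U(t)$. If $b(t)=1$, this probability is also at least $1/k$.*

**Proof:** The hyperedge is uncut if no label touches it, if the first touching label covers it, or if its only touching label is $\pi(k)$. $\Box$

## 3 A $\big(2-\frac{3}{5\Delta}\big)$-approximation for Hypergraph Multiway Cut

Let $k>\Delta\ge3$, and put $\mu=1/\Delta$, $\sigma=1/(\Delta(\Delta-1))$ and $\kappa=5/6-\mu/4$. Since $\Delta$ is an integer,
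$$\sigma\le\tfrac16,\qquad \tfrac34-\tfrac\sigma2\le1-\mu,\qquad \mu-\sigma\le\tfrac16. \tag{1}$$
Define
$$\varphi(t)=\begin{cases}t&t\le1/2,\\ \kappa-(1-\mu)(1-t)&t>1/2,\end{cases}\qquad\Phi(p,q)=\int_p^q\varphi(t)\,dt .$$
For $v>0$ we have $\varphi(\frac12+v)=\frac13+\frac\mu4+(1-\mu)v$. Hence $\varphi(t)\ge2t/3$ everywhere, and $\varphi(t)\ge2t/3+\mu/4$ for $t>1/2$. Also $\Phi(0,\frac12)=\frac18$ and $\Phi(\frac12,1)=\frac7{24}$. Let
$$Z=\frac18+\frac7{24}\cdot\frac k{k-1}=\frac{10k-3}{24(k-1)} .$$

> **Linear-Rounding**
> 1. let $x$ be a solution to LE-Rel
> 2. pick $\theta$ with density $\varphi(t)/Z$ on $(0,\frac12]$ and $\frac k{k-1}\varphi(t)/Z$ on $(\frac12,1]$
> 3. run Threshold($\theta$)

**Theorem 3.1.** *Linear-Rounding cuts $e$ with probability at most*
$$\frac\kappa Z\,d=\Big(2-\frac2k\Big)\frac{1-0.3/\Delta}{1-0.3/k}\,d .$$

We first separate the levels above $m_1$ from those below it. Let
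$$u=(m_2+d-\tfrac12)_+,\qquad\rho=\frac\mu4+\frac1{18}+\frac d{12},$$
$$\Psi=\sigma rd+\frac{\mu d^2}2+\int_0^{m_1}\Big(\frac{c(t)}{b(t)}-\sigma c(t)\Big)t\,dt .$$
If $u>0$, then $u\le\beta$ by Lemma 2.1, and $u\le d-\beta$ because $m_2\le m_1$. Thus $u\le d/2$.

**Lemma 3.2.** $Z\Pr[e\text{ is cut}]\le\Phi(m_1,m_1+d)+\rho u+\Psi$.

**Proof:** We apply Lemma 2.2 at each level. Levels above $M$ contribute nothing.

On $(m_1,M]$, the factor $k/(k-1)$ in the density is cancelled by $1-1/k$ unless $b(t)\ge2$, which requires $t\le m_2+d$. Since $k-1\ge\Delta$, these levels contribute at most
$$\Phi(m_1,M)+\frac{\Phi(\frac12,\frac12+u)}{k-1}\le\Phi(m_1,M)+\mu u\Big(\frac5{12}+\frac d4\Big)\le\Phi(m_1,M)+\rho u .$$

If $t\le m_1$ and $c(t)>0$, then also $t\le1-m_1$, so $t\le1/2$. The levels up to $m_1$ therefore contribute at most $\int_0^{m_1}(c/b)\,t\,dt$.

For $i\ge2$ let $J_i=I_i\cap(0,m_1]$. Then $\int_{J_i}t\,dt\le m_id+d|J_i|/2$. Some interval $I_i$ contains $(m_1,M]$, so $\sum_{i\ge2}|J_i|\le\Delta d-(M-m_1)$. It follows that
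$$\sigma\int_0^{m_1}c(t)\,t\,dt\le\sigma rd+\frac{\mu d^2}2+\frac{\sigma d}2(m_1+d-M).$$
The last term is at most $\Phi(M,m_1+d)$, because $\varphi\ge 2t/3$ has average at least $d/3$ on that interval. Adding the contributions proves the lemma. $\Box$

**Lemma 3.3.** *Let $Y$ be the integral of $t$ over the possibly empty interval $(\max\{m_1,d\},\,m_2+d]$. Then*
$$\Psi\le\frac{(1-\mu)d^2}2+\frac{m_1^2-d^2}6+\Big(\frac14-\frac\sigma2\Big)rd, \tag{2}$$
$$\Psi\le\frac{(1-\mu)d^2}2+\frac{rd}2+\Big(\frac12-\sigma\Big)\Big(\frac{\min\{m_2,d\}^2}2-Y\Big)-\frac\sigma2(r-m_2)d. \tag{3}$$

**Proof:** For $t\le m_1$ we have $c/b\le c/(c+1)$. We use three bounds:
$$\frac cb\le1-2\mu+\sigma c,\qquad\frac cb\le\frac13+\frac c6,\qquad\frac cb\le\frac c3+\frac16\,\mathbf 1[m_2<t\le m_2+d].$$
The first two hold because each line agrees with the concave function $c/(c+1)$ at two consecutive integers, namely $\Delta-2,\Delta-1$ and $1,2$. For the third, note that $a\ge2$ if $t\le m_2$, that $c=0$ if $t>m_2+d$, and that $c/(c+1)\le c/3+1/6$ for all integers $c\ge0$.

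For every $i$,
$$\int_{\max\{m_i,d\}}^{m_i+d}t\,dt=m_id+\frac{\min\{m_i,d\}^2}2\le\frac32m_id. \tag{4}$$
By the first bound, the levels $t\le\min\{m_1,d\}$ add at most $(1-2\mu)\min\{m_1,d\}^2/2$ to the integral in $\Psi$. If $m_1<d$, this already gives (2), since $1-2\mu\ge1/3$ and $\sigma\le1/4-\sigma/2$. Otherwise, by the second bound and (4), the levels in $(d,m_1]$ add at most $(m_1^2-d^2)/6+(\frac16-\sigma)\frac32rd$. This again gives (2).

For (3), use the third bound on $(d,m_1]$. By (4), label $2$ and the indicator together add at most $(\frac12-\sigma)(m_2d+\min\{m_2,d\}^2/2-Y)$. The labels $i\ge3$ add at most $(\frac13-\sigma)\frac32(r-m_2)d$. Summing gives (3). $\Box$

**Proof of Theorem 3.1:** We show that $B:=\Phi(m_1,m_1+d)+\rho u+\Psi$ is at most $\kappa d$.

*Case 1: $m_1\ge1/2$.* Here $u=0$ and
$$\Phi(m_1,m_1+d)=\kappa d-(1-\mu)(rd+d^2/2). \tag{5}$$
Since $\min\{m_2,d\}^2\le rd$, inequality (3) gives $\Psi\le(1-\mu)d^2/2+(\frac34-\frac\sigma2)rd$. Now apply (1).

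*Case 2: $m_1<1/2$ and $d\le1/4$.* Put $h=m_1+d-\frac12=d-\beta$ and $g=\frac13-\mu\ge0$. Then $r=\frac12-h$ and $\kappa=\frac34+\frac g4$. Moreover,
$$\Phi(m_1,m_1+d)=d\Big(m_1+\frac d2\Big)-D,\qquad D=h_+\Big(\frac1{12}+\frac g4\Big)+\frac{\mu h_+^2}2 .$$
Let $R=(\frac12-\sigma)Y+\frac\sigma2(r-m_2)d\ge0$. By (3),
$$B\le\frac{3d}4+\Big(\frac12-\sigma-\mu\Big)\frac{d^2}2+\frac{hd}2-D+\rho u-R .$$
By (1), $\frac12-\sigma-\mu\le2g$. As $d\le1/4$, the first two terms sum to at most $\kappa d$. If $h\le0$, then $u=0$ and we are done.

Suppose $h>0$. Using $d\le\frac14$, $\beta\le\frac14-\frac h2$ and (1), we get
$$\frac{hd}2-D=h\Big[\frac d3-\frac1{12}+\frac\beta6-g\Big(\frac14-\frac h2\Big)\Big]\le h\beta\Big(\frac16-g\Big)\le\sigma d\beta .$$
It remains to show that $R\ge\sigma d\beta+\rho u$.

Let $y=(m_2+d-m_1)_+$. Since $m_1>1/4\ge d$, we have $Y=\int_{m_1}^{m_1+y}t\,dt\ge dy$. If $u>0$, the range of integration contains $(\frac12-u,\frac12+u]$, so also $Y\ge u$. As $\sigma\le1/6$ and $\rho\le1/4$,
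$$\Big(\frac12-\sigma\Big)Y\ge\frac Y{12}+\frac Y4\ge\frac{\sigma dy}2+\rho u .$$
Finally, $y+r-m_2\ge r+d-m_1=2\beta$, which gives the required bound on $R$.

*Case 3: $m_1<1/2$ and $d>1/4$.* For $0\le z\le z_0:=\min\{\frac12,1-d\}$, define
$$F(z)=\Phi(z,z+d)+\frac{(1-\mu)d^2}2+\frac{z^2-d^2}6+\Big(\frac14-\frac\sigma2\Big)(1-d-z)d .$$
By (2), $B\le F(m_1)+\rho u$. In this case $\rho\le\frac\mu4+\min\{\frac{5d}{12},\frac16\}$. We claim that
$$F(z_0)\le\kappa d-\rho(\tfrac12-z_0). \tag{6}$$

If $d\le1/2$, then $(\frac14-d^2)/6=\delta(\frac12+d)/6\le\delta d/2$. The computation in (5), together with (1), gives
$$F(\tfrac12)\le\kappa d+\delta d\big(\tfrac34-\tfrac\sigma2-(1-\mu)\big)\le\kappa d .$$

If $d\ge1/2$, then $F(z_0)=\Phi(1-d,1)+(1-\mu)d^2/2+(1-2d)/6$. This equals $\kappa/2$ at $d=1/2$. Its derivative in $d$ is $\frac23-\mu d\le\kappa-(\frac16+\frac\mu4)\le\kappa-\rho$. This proves (6).

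Except at one point, $F'(z)=\varphi(z+d)-\frac23z-(\frac14-\frac\sigma2)d\ge\frac{5d}{12}$. If $u=0$, we conclude that $B\le F(z_0)\le\kappa d$. If $u>0$, then $z+d>1/2$ on $[m_1,z_0]$, so $F'\ge\frac{5d}{12}+\frac\mu4\ge\rho$ there. With (6), this yields $B\le\kappa d-\rho\beta+\rho u\le\kappa d$. $\Box$

## 4 A $\big(2-\frac{2}{\Delta+21}\big)$-approximation for Hypergraph Multiway Cut

Let $\Delta\ge10$, and put $N=\Delta+1$, $\gamma=1/(\Delta+21)$ and $\alpha=2-2\gamma>1.92$. Define
$$\eta(\tau)=\min\Big\{\frac25\Big(\frac12-\tau\Big),\ \frac1{21}\Big\}.$$

> **Two-Threshold-Rounding**
> 1. let $x$ be a solution to LE-Rel
> 2. pick $\tau\in(\frac13,\frac12]$ uniformly at random
> 3. set $\theta$ to $\tau$, $1-\tau$ or $2\tau$, with probabilities $\frac4{25}$, $\frac5{25}$ and $\frac{16}{25}$
> 4. if the second or third option was chosen:
>    - mark each label *early* independently with probability $\eta(\tau)$
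>    - for each early label $i$, in uniformly random order, give label $i$ to each unassigned $v$ with $x(v,i)\ge\tau$
> 5. run Threshold($\theta$) on the unassigned vertices

In step 4 only label $i$ can take $s_i$, so the output is feasible.

**Theorem 4.1.** *Two-Threshold-Rounding cuts $e$ with probability at most $\alpha d$.*

Let $q(\tau)=(1-\eta(\tau))^{b(\tau)}$ be the probability that no early label touches $e$. If some early label does touch $e$, the first one is uniformly distributed among the $b(\tau)$ touching labels. By Lemma 2.2,
$$\Pr[e\text{ is uncut}]\ge P_1+P_2+P_3, \tag{7}$$
where, with all integrals over $\tau\in(\frac13,\frac12]$,
$$P_1=\int\big(0.96+5.04(1-q)\big)U(\tau),\qquad P_2=1.2\int q\,U(1-\tau),\qquad P_3=3.84\int q\,U(2\tau).$$
We begin with short hyperedges.

**Lemma 4.2.** *If $d\le1/3$, then $\Pr[e\text{ is cut}]\le1.92\,d$.*

**Proof:** The density $\psi$ of $\theta$ is $0.96$ on $(\frac13,\frac12]$, $1.2$ on $(\frac12,\frac23]$ and $1.92$ on $(\frac23,1]$. Since $1-q\le\eta b$, we have $(1-q)(1-U)\le c/21$. Thus (7) gives
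$$\Pr[e\text{ is cut}]\le\int_{1/3}^1\psi(t)(1-U(t))\,dt+0.24\int_{1/3}^{1/2}c(t)\,dt. \tag{8}$$
Let $\ell_i=|I_i\cap(\frac13,1]|\le d$. If $S$ is a set of labels with $\ell_i>0$ for all $i\in S$, then
$$\sum_{i\in S}\ell_i\le\sum_{i\in S}m_i-|S|(\tfrac13-d). \tag{9}$$

Suppose $m_1<1/3$. The first integrand in (8) vanishes above $\frac13+d\le\frac23$, so the first integral is at most $1.2d$. Also $\sum_i\ell_i\le2d$. This is clear if at most two terms are positive, and it follows from (9) otherwise. The total is at most $1.68d$.

Suppose $m_1\ge1/3$. Let $\ell=\min\{d,(\frac23-m_1)_+\}$, which is the length of the part of $(m_1,m_1+d]$ below $\frac23$. We claim that $\sum_{i\ge2}\ell_i\le\ell$. If the sum is positive, (9) bounds it by $r+d-\frac13=\frac23-m_1$. If it has one positive term, it is at most $d$. If it has more, (9) bounds it by $r+2d-\frac23\le d$.

The interval $(m_1,m_1+d]$ accounts for the levels above $m_1$ in the first integral and for label $1$ in the second. Together these cost at most $1.2\ell+1.92(d-\ell)$.

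At levels $t\le m_1$ we have $1-U\le c/2$, and $c>0$ forces $t\le1/2$. The rest of (8) is therefore at most $(0.48+0.24)\sum_{i\ge2}\ell_i\le0.72\ell$. The total is at most $1.92d$. $\Box$

From now on we assume $1/3<d<1/\alpha$, since the theorem is trivial for larger $d$. We must show that $e$ is uncut with probability at least
$$T:=1-\alpha d=\gamma+\alpha\delta=2\delta+2\gamma d .$$
Note that $0<T<0.36$ and
$$\Delta(T/2-\delta)=\Delta\gamma d<\frac{\Delta\gamma}{\alpha}=\frac{\Delta}{2(\Delta+20)}<\frac12. \tag{10}$$
The following calculation is carried out in Appendix A.

**Proposition 4.3.** *Let $G(\tau)=\frac1N\big[0.96+5.04\big(1-(1-\eta(\tau))^N\big)\big]$. Then $\int_{1/3}^{1/2}G(\tau)\,d\tau\ge\gamma$.*

**Lemma 4.4.** *We have $P_1\ge\gamma-\beta_+/3$. If $r<2\delta$, then also*
$$P_1\ge\gamma+0.872\,\delta-1.2\,\beta_+-0.48\,r .$$

**Proof:** Let $1/3<\tau\le\min\{m_1,1/2\}$. Each vertex of $e$ has at most two coordinates that reach $\tau$, and one of them is coordinate $1$. Hence $a(\tau)\ge1$ and $b(\tau)\le N$.

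The quantity $(1-(1-\eta)^b)/b$ is non-increasing in $b$. So the integrand of $P_1$ is at least $G(\tau)+0.96\,(1/b(\tau)-1/N)$, and this is at least $G(\tau)$.

The remaining values of $\tau$ have measure at most $\beta_+$. Since $G\le0.96/N+0.24<1/3$, Proposition 4.3 gives the first bound.

If $r<2\delta$, then $m_1>d$, and the interval $J=(d,\min\{m_1,\frac12\}]$ has length $\delta-\beta_+$. Lemma 2.1(ii) gives $\int_J(b-1)\le r$. Using $1/b\ge1-(b-1)/2$ on $J$, we obtain
$$P_1\ge\gamma-\Big(\frac{0.96}N+0.24\Big)\beta_++0.96\Big[\Big(1-\frac1N\Big)(\delta-\beta_+)-\frac r2\Big].$$
The second bound follows because $N\ge11$. $\Box$

**Lemma 4.5.** *For $0\le L\le\min\{r/2,1/6\}$,*
$$P_3\ge3.84\Big[L-\min\Big\{\frac{2L}5,\frac1{21}\Big\}\Big(\min\{1-d,\ L+r\}+\Delta(L-\delta)_+\Big)\Big].$$

**Proof:** Restrict the integral to $\tau\in(\frac12-L,\frac12]$. There $2\tau>1-r\ge M$, so $U(2\tau)=1$. Also $q(\tau)\ge1-\eta(\frac12-L)\,b(\tau)$.

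Lemma 2.1(ii), applied to all labels, bounds the integral of $b$ over this range by $1-d+\Delta(L-\delta)_+$. Alternatively, label $1$ contributes at most $L$, and the other labels contribute at most $r+\Delta(L-\delta)_+$. $\Box$

**Proof of Theorem 4.1:** By Lemma 4.2 and (7), it suffices to prove $P_1+P_2+P_3\ge T$ when $1/3<d<1/\alpha$.

*Case 1: $r\ge\min\{T,1/3\}$.* Apply Lemma 4.5 with $L=\min\{T/2,1/6\}$. By (10), $1-d+\Delta(L-\delta)_+\le7/6$. If $L=T/2$, then $P_3\ge3.84L(1-\frac7{15})\ge2L=T$. If $L=1/6$, then $P_3\ge3.84(\frac16-\frac1{18})>0.36>T$.

In the remaining cases $r<\min\{T,1/3\}$. Lemma 4.5 with $L=r/2$ gives
$$P_3\ge1.92\,r\Big(\frac67-\frac25\Delta\Big(\frac r2-\delta\Big)_+\Big). \tag{11}$$

*Case 2: $r\ge2\delta$.* By (10) and (11), $P_3\ge1.92r(\frac67-\frac15)\ge\frac54r$. Since $\beta=r-\delta\ge0$, Lemma 4.4 gives
$$P_1+P_3\ge\gamma+\frac{11}{12}r+\frac\delta3 .$$
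For $\delta\ge0$ this is at least $\gamma+2\delta\ge T$. For $\delta<0$ it is at least $\gamma+\delta/3\ge T$.

*Case 3: $r<2\delta$.* Now $\delta>0$, and (11) gives $P_3\ge1.645r$. With Lemma 4.4,
$$P_1+P_3\ge\gamma+0.872\,\delta+1.165\,r-1.2\,\beta_+ .$$
If $\beta\ge0$, then $r=\delta+\beta$ and $\beta<\delta$. The right side equals $\gamma+2.037\delta-0.035\beta\ge\gamma+2\delta\ge T$.

If $\beta<0$, consider $\tau\in(1-m_1,\frac12]$, an interval of length $\delta-r<1/6$. At both levels $\tau$ and $1-\tau$, label $1$ covers $e$ and no other label touches it. Hence
$$P_2\ge1.2\cdot\tfrac{20}{21}(\delta-r)\ge1.142(\delta-r).$$
So $P_1+P_2+P_3\ge\gamma+2.014\delta\ge T$. $\Box$

Theorems 3.1 and 4.1 together prove Theorem 1.1.

## 5 Integrality Gap Example

**Theorem 5.1.** *For every $\Delta\ge2$, the integrality gap of LE-Rel over all $k$ is at least*
$$\frac{2\Delta^2}{\Delta^2+\Delta+1}=2-\frac2\Delta+\frac2{\Delta(\Delta^2+\Delta+1)} .$$

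The construction extends the $8/7$ example of Freund and Karloff [11] to hypergraphs. As in [2], we analyze it on small random sets of terminals.

**Proof:** Add a vertex $v_{ij}$ for each unordered pair of terminals. For each set $K$ of $\Delta+1$ labels and each $i\in K$, create a *group* of hyperedges:

- $E(K,i)=\{v_{ij}:j\in K-i\}$, of weight $\Delta+1$;
- for each $j\in K-i$, the hyperedge $E(K,i)-v_{ij}+s_i$, of weight $\Delta$.

Each group has weight $W=\Delta^2+\Delta+1$. Setting $x(v_{ij},i)=x(v_{ij},j)=1/2$ gives $d(e)=1/2$ for every $e$. The fractional cost is thus $(\Delta+1)W/2$ for each $K$.

Fix a labeling. Call $K$ *good* if no $v_{ij}$ with $i,j\in K$ has a label in $K-\{i,j\}$. A uniformly random $K$ fails to be good with probability at most $\binom{\Delta+1}2\frac{\Delta-1}{k-2}$. We claim that a good $K$ has uncut weight at most $(\Delta+1)^2$.

Suppose that all of $E(K,i)$ has label $i$ for some $i\in K$, and let $j\in K-i$. Because $K$ is good, every hyperedge in the group of $j$ that contains $v_{ij}$ is cut. The one remaining hyperedge in that group has weight $\Delta$ and contains $s_j$. These remaining hyperedges pairwise intersect as $j$ varies, so at most one is uncut. The uncut weight is at most $W+\Delta=(\Delta+1)^2$.

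Otherwise each group has at most one uncut hyperedge, since two uncut hyperedges in the group of $i$ would force label $i$ on all of $E(K,i)$. The uncut weight is again at most $(\Delta+1)^2$.

Each good $K$ therefore costs at least $(\Delta+1)W-(\Delta+1)^2=(\Delta+1)\Delta^2$. Now let $k\to\infty$. $\Box$

To obtain hardness we use the theorem of Ene, Vondrák and Wu [10, Section 4]. Consider a Min-CSP whose predicates include the binary not-equal cost, and whose variables are either free or fixed to one label. If some instance has gap $g$ for the Basic LP, which has a local distribution for each constraint, then under the UGC it is NP-hard to approximate that Min-CSP within $g-\varepsilon$, for any $\varepsilon>0$.

**Corollary 5.2.** *Assume the UGC. For every $\Delta\ge2$ and $\varepsilon>0$, it is NP-hard to approximate Hypergraph-MC with hyperedges of size at most $\Delta$ within $2\Delta^2/(\Delta^2+\Delta+1)-\varepsilon$.*

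**Proof:** After merging the variables fixed to the same label, the problem is the Min-CSP with not-all-equal costs of arity at most $\Delta$. The fractional solution above extends to the Basic LP at the same cost. On a hyperedge in the group of $i$, give every vertex label $i$ with probability $1/2$, and otherwise give each $v_{ij}$ label $j$. $\Box$

## References

1. I. Amburg, N. Veldt, A. R. Benson. Clustering in graphs and hypergraphs with categorical edge labels. WWW 2020.
2. H. Angelidakis, Y. Makarychev, P. Manurangsi. An improved integrality gap for the Călinescu–Karloff–Rabani relaxation for multiway cut. IPCO 2017.
3. J. Brakensiek, N. Huang, A. Potechin, U. Zwick. Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes. arXiv:2603.28700.
4. N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.
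5. G. Calinescu, H. Karloff, Y. Rabani. An improved approximation algorithm for multiway cut. JCSS, 2000.
6. D. Chakarov, Y. Makarychev. An integrality-gap lower bound of 1.2325 for minimum multiway cut. arXiv:2611.06957.
7. C. Chekuri, A. Ene. Submodular cost allocation problem and applications. ICALP 2011; arXiv:1105.2040.
8. C. Chekuri, A. Ene. Approximation algorithms for submodular multiway partition. FOCS 2011.
9. A. Ene, H. L. Nguyễn. From graph to hypergraph multiway partition: is the single threshold the only route? ESA 2014.
10. A. Ene, J. Vondrák, Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. SODA 2013; arXiv:1503.03905.
11. A. Freund, H. Karloff. A lower bound of $8/(7+\frac1{k-1})$ on the integrality ratio of the Călinescu–Karloff–Rabani relaxation for multiway cut. IPL, 2000.
12. N. Garg, V. Vazirani, M. Yannakakis. Multiway cuts in node weighted graphs. J. Algorithms, 2004.
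13. D. Karger, P. Klein, C. Stein, M. Thorup, N. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. Math. Oper. Res., 2004.
14. OpenAI. The Unique Games Theorem. Preprint, September 2026.
15. A. Sharma, J. Vondrák. Multiway cut, pairwise realizable distributions, and descending thresholds. STOC 2014.
16. N. Veldt. Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs. ICML 2023; arXiv:2208.06506.

## A Omitted proof from Section 4

**Proof of Proposition 4.3:** The integral equals $(1-Q)/N$, where $Q=5.04\int_{1/3}^{1/2}(1-\eta(\tau))^N\,d\tau$. Put $y=N/21$. Since $\gamma=1/(N+20)$, we need
$$Q\le\frac{20}{N+20}=\frac1{1+1.05y}.$$

The function $\eta$ equals $\frac25(\frac12-\tau)$ on an interval of length $5/42$, and it equals $1/21$ on the remaining interval of length $1/21$. Using $1-\eta\le e^{-\eta}$,
$$Q\le0.6\,\frac{1-e^{-y}}y+0.24\,e^{-y}.$$
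It therefore suffices to show that
$$ye^y-(1+1.05y)\big(0.6(e^y-1)+0.24y\big)\ge0 .$$
The power series of the left side is
$$y\,(0.16-0.182y+0.085y^2)+\sum_{n\ge4}\frac{0.37-0.6/n}{(n-1)!}\,y^n .$$
The quadratic is positive because $0.182^2<4\cdot0.16\cdot0.085$, and every later coefficient is positive. $\Box$
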